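# Worst-Agent Performance of Distributed Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doan and Romberg bounded the network average of the mean square errors of a linear two-time-scale method whose two variables are mixed over two different graphs. We show that this average cannot be replaced by a maximum over the agents, and we determine the exponent that governs the worst agent. We keep their common system matrix, bounded data and noise, and step sizes $\alpha_0(k+1)^{-2/3}$ and $\beta_0(k+1)^{-1}$, and we take self-weights of at least $1/2$.

To each system matrix we attach a number $\nu$, an $L^1$ joint spectral radius. When $\nu>0$, the worst-case peak error of an agent is $T^{\beta_0\nu+o(1)}$, where $T\asymp \ln N/(1-\sigma_V)$ for $N$ agents whose slow graph has spectral gap $1-\sigma_V$. The lower bound holds for every such matrix, without noise, on large undirected expanders. Distributed gradient temporal difference learning always has $\nu>0$. If one weight matrix serves both variables, the peak error is bounded independently of the network.

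## 1. Introduction

Two-time-scale stochastic approximation (SA) solves a pair of coupled equations with a fast iterate and a slow one. Doan and Romberg [5] introduced a version in which $N$ agents average the two iterates over two possibly different graphs. They bound the mean square error, averaged over the agents, by $\mathcal O(k^{-2/3})$, with a constant that depends on the spectral gaps and does not grow with $N$. Each agent, however, acts on its own estimate. For one agent, a bound on the average gives only $N$ times that bound.

Later work sharpened the dependence on $k$. For the centralized linear method, Kaledin et al. [10] and Haque et al. [8] proved tight $1/k$ bounds for the slow iterate, matching the asymptotics of Konda and Tsitsiklis [11]. The guarantees for individual agents that we know of concern a single graph. Duchi et al. [6] lose only a logarithm of $N$ for dual averaging. The bound of Zeng et al. [15] for one-time-scale SA carries a factor $N$. Chen et al. [3] mix both variables of a two-time-scale method with one matrix and finish with extra averaging rounds. We know of no sharp per-agent bound for two graphs.

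**Main Contribution.** For the method of [5] with self-weights at least $1/2$, we find the exact exponent of the worst agent's peak error, for every system matrix satisfying the usual stability assumption. The exponent is $\beta_0\max\{\nu,0\}$, with $\nu$ defined in (3).

For gradient temporal difference learning (GTD), $\nu$ is at least the largest eigenvalue of the matrix $\Delta$ that drives convergence. One agent can then have error $k^{\beta_0\lambda_{\max}(\Delta)}$ at time $k$, although both spectral gaps are at least $1/10$ and the average squared disagreement is $\mathcal O(k^{-2})$. For a scalar GTD problem, we also show that the factor $N$ above cannot be lowered to any smaller power of $N$, even with polynomial mixing times.

We borrow several ideas. The number $\nu$ is a continuous-time form of the $L^1$ joint spectral radius [9], and Lemma 1 adapts the invariant norms of Barabanov [2] and Protasov [12]. Using a separate norm for each variable parallels the invariant rectangles of reaction–diffusion theory [4]. Gaps between $\ell^2$ and $\ell^\infty$ stability are known for vehicle chains [7]. Two layers can also cause Turing instabilities [1], but those come from unstable eigenmodes, whereas our expanders contract disagreement in mean square.

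## 2. Distributed linear two-time-scale SA over two graphs

The agents share a matrix $A\in\mathbb R^{2d\times2d}$ with $d\times d$ blocks $A_{ij}$, and agent $i$ holds $b^i=(b^i_1,b^i_2)$. They seek $(x^*,y^*)=A^{-1}\bar b$, where a bar denotes the network average. Starting from zero, they run

$$
\begin{aligned}
x^i_{k+1}&=\textstyle\sum_j w_{ij}x^j_k-\alpha_k(A_{11}x^i_k+A_{12}y^i_k-b^i_1+\xi^i_k),\\
y^i_{k+1}&=\textstyle\sum_j v_{ij}y^j_k-\beta_k(A_{21}x^i_k+A_{22}y^i_k-b^i_2+\psi^i_k).
\end{aligned}\tag{1}
$$

As in [5], $\alpha_k=\alpha_0(k+1)^{-2/3}$ and $\beta_k=\beta_0(k+1)^{-1}$. The constants $\alpha_0,\beta_0>0$ are arbitrary.

### 2.1 Motivating application

In distributed GTD [5, 13], $A_{11}$ is the positive definite second-moment matrix of the features $\phi$, the block $A_{12}$ is invertible, and

$$A_{21}=-A_{12}^T,\qquad A_{22}=0,\qquad b_2^i=0,\qquad b_1^i=\mathbb E[R^i\phi].$$

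Here $R^i$ is the reward of agent $i$. Any $b^i_1$ arises from the reward $R^i=\phi^TA_{11}^{-1}b_1^i$.

Our lower bounds have $b_2^i=0$ and no noise. Under zero-mean noise, and in GTD with i.i.d. transitions, the expected iterates follow the noise-free recursion. By Jensen's inequality, the lower bounds on an agent's error then also hold in mean square.

### 2.2 Assumptions and notation

**Assumption 1.** All eigenvalues of $A_{11}$ and of $\Delta=A_{22}-A_{21}H$, where $H=A_{11}^{-1}A_{12}$, have positive real parts.

**Assumption 2.** For all $i$ and $k$, $\|b^i\|\le1$ and $\|(\xi^i_k,\psi^i_k)\|\le1$.

**Assumption 3.** The matrices $W=[w_{ij}]$ and $V=[v_{ij}]$ are doubly stochastic, have connected graphs, and are *lazy*: $w_{ii},v_{ii}\ge1/2$.

Laziness is not required in [5]. It restricts our upper bounds and strengthens our lower bounds. Let $\sigma_W,\sigma_V$ be the second largest singular values of $W,V$, and put

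$$T=\lceil \ln(4N)/(1-\sigma_V)\rceil .$$

We write $z=(x,y)$, $D_k=\operatorname{diag}(\alpha_kI,\beta_kI)$ and $\Pi=\mathbf 1\mathbf 1^T/N$. The matrices $E_1,E_2$ project onto the two blocks, and $\|\cdot\|$ is the Euclidean or spectral norm. Positive constants $c,C,k_0$ may change between lines. They depend on $A,\alpha_0,\beta_0$ and the stated parameters, but never on the network, the data or the time.

We use two standard facts. First, if the eigenvalues of $B$ have positive real parts, Lyapunov's equation gives a norm, on columns or on rows, in which $I-hB$ contracts by $1-ch$ for small $h>0$. We call it a *$B$-norm*. Second, for $e_k\ge0$ and real $s$, induction gives

$$e_{k+1}\le(1-c\alpha_k)e_k+C\alpha_kk^{s}\ \ (k\ge k_0)\quad\Longrightarrow\quad e_k=\mathcal O(k^s).\tag{2}$$

The same holds with $\alpha_k$ replaced by a constant.

## 3. Finite-time bounds for the worst agent

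Let $F(s)=A_{21}e^{-sA_{11}}A_{12}$. This matrix describes a signal that leaves the slow variable, spends time $s$ in the fast one, and returns. Summing norms over all histories of such excursions gives

$$
\Gamma(t)=\sum_{n\ge0}\ \int\limits_{\substack{0<t_1<\dots<t_n<t\\ s_1,\dots,s_n>0}}\big\|e^{-t_1A_{22}}F(s_1)e^{-(t_2-t_1)A_{22}}\cdots F(s_n)e^{-(t-t_n)A_{22}}\big\|\prod_{i=1}^n ds_i\,dt_i .
$$

Splitting histories shows that $\Gamma(t+t')\le\Gamma(t)\Gamma(t')$. Expanding the exponentials in series gives

$$\|e^{-t(A_{22}+A_{21}H)}\|\le\Gamma(t)\le \exp\Big(t\|A_{22}\|+t\int_0^\infty\|F(s)\|ds\Big).$$

By Fekete's lemma, the limit

$$\nu=\lim_{t\to\infty}t^{-1}\ln\Gamma(t)\tag{3}$$

exists and is finite, and $\Gamma(t)\ge e^{\nu t}$. Two cases are easy to evaluate.

- For $d=1$, $\nu=|A_{12}A_{21}|/A_{11}-A_{22}$.
- For GTD, $\nu\ge\lambda_{\max}(\Delta)>0$, with equality if $A_{11}$ is a multiple of the identity.

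**Theorem 1.** *Let Assumptions 1–3 hold. Fix $\omega>0$ and $\lambda\ge0$ with $\lambda>\nu$. For every realization of the noise,*

$$\max_i\|y^i_k-y^*\|\le C\min\{k,T\}^{\beta_0\lambda}\qquad(k\ge1),\tag{4}$$

$$\max_i\|y^i_k-\bar y_k\|\le C\,\frac Tk\Big(1+T^{\beta_0\lambda}\Big(\frac Tk\Big)^{\omega}\Big)\qquad(k\ge T).\tag{5}$$

*If $W=V$, the right side of (4) can be replaced by $C$, whatever the value of $\nu$.*

The averages follow the centralized recursion. So for each $\varepsilon>0$, every agent's slow iterate is within $\mathcal O(T/k)$ of the centralized one once $k\ge T^{1+\varepsilon}$. Our main result shows that the exponent in (4) cannot be lowered below $\beta_0\nu$ for any $A$ with $\nu>0$.

**Theorem 2.** *Let $A$ satisfy Assumption 1 and $\nu>0$. For every large $K$ there is a noise-free instance satisfying Assumptions 2 and 3, with $b_2^i=0$, symmetric weights, $\sigma_W,\sigma_V\le9/10$ and $\ln N\asymp K\ln K$, such that*

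$$\max_i\|y^i_K-y^*\|\ge cK^{\beta_0\nu}\ge c'\Big(\frac{T}{\ln T}\Big)^{\beta_0\nu},
\qquad
\frac1N\sum_i\|y^i_k-\bar y_k\|^2\le \frac C{k^2}\quad(k\ge1).$$

The usual tuning for the $1/k$ rate of GTD is $\beta_0\lambda_{\min}(\Delta)>1/2$ [11]. Under it, the exponent $2\beta_0\nu$ of the worst agent's squared error exceeds the condition number of $\Delta$.

The networks of Theorem 2 are very large. With slower mixing, the loss becomes polynomial in $N$.

**Theorem 3.** *Let $A=\begin{bmatrix}1&1\\-1&0\end{bmatrix}$, a scalar GTD matrix, and fix $\varepsilon\in(0,1)$. For infinitely many $N$ there are a time $K\le N^C$ and a noise-free instance satisfying Assumptions 2 and 3, with $b_2^i=0$, symmetric weights and both spectral gaps at least $N^{-C}$, such that*

$$\frac1N\sum_i|y^i_K-y^*|^2\le C,\qquad \max_i|y^i_K-y^*|^2\ge cN^{1-\varepsilon}.$$

## 4. Analysis

We trace one agent's iterate backward in time. For a family of row vectors $\mu^i=(p^i,q^i)$, let $\|\mu\|_1=\sum_i\|\mu^i\|$ and

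$$(\mathcal T_k\mu)^j=\sum_i\mu^i(w_{ij}E_1+v_{ij}E_2)-\mu^jD_kA .$$

Let $\mu_K$ equal a unit row vector $u$ at one agent $o$ and vanish elsewhere, and put $\mu_k=(p_k,q_k)=\mathcal T_k\mu_{k+1}$. If the homogeneous part of (1) starts from zero and receives additive inputs $\mathbf h^i_k$, then

$$u\,z^o_K=\sum_{k<K}\sum_i\mu^i_{k+1}\mathbf h^i_k.\tag{6}$$

Given seminorms $f,g$ on row vectors, define $\ell(\mu)=\sum_i[f(p^i)+g(q^i)]$ and

$$f^h(p)=f(p-hpA_{11})+h\,g(pA_{12}),\qquad g^h(q)=g(q-hqA_{22})+h\,f(qA_{21}).$$

By laziness, $\mathcal T_k\mu$ is the mean of $\mu(I-2D_kA)$ and of a family obtained by applying a stochastic matrix to each block. Therefore

$$\ell(\mathcal T_k\mu)\le\tfrac12\ell(\mu)+\tfrac12\sum_i\big[f^{2\alpha_k}(p^i)+g^{2\beta_k}(q^i)\big].\tag{7}$$

This needs only lazy row-stochastic weights. The upper bound comes from choosing the best norms in (7). The lower bound comes from a network on which (7) loses almost nothing.

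### 4.1 Invariant norms and the upper bound

**Lemma 1.** *(a) For each $\lambda>\nu$ there are norms $f,g$ such that, for small $h>0$,*
$$f^h(p)\le f(p)-ch\|p\|,\qquad g^h(q)\le(1+\lambda h)g(q)-ch\|q\|.$$

*(b) There is an $A$-invariant subspace $U_1\times U_2$ with $U_2\ne\{0\}$ such that the restriction of $A$ satisfies Assumption 1 and admits norms $f,g$ with*
$$f^h(p)=f(p)+\mathcal O(h^2\|p\|),\qquad g^h(q)=(1+\nu h)g(q)+\mathcal O(h^2\|q\|).\tag{8}$$

*Proof.* Define $\Gamma(t;q)$ like $\Gamma(t)$, with each product multiplied on the left by $q$. For $\lambda>\nu$ put

$$g_\lambda(q)=\int_0^\infty e^{-\lambda t}\Gamma(t;q)\,dt,\qquad f_\lambda(p)=\int_0^\infty g_\lambda(pe^{-sA_{11}}A_{12})\,ds .$$

The first is a norm and the second a seminorm. Separating the first excursion gives

$$g_\lambda(q)=\int_0^\infty e^{-\lambda t}\big[\|qe^{-tA_{22}}\|+f_\lambda(qe^{-tA_{22}}A_{21})\big]dt .$$

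Let $M_\lambda=1+\max_{\|q\|=1}g_\lambda(q)$. Splitting the last two integrals at $h$ yields

$$f_\lambda^h(p)=f_\lambda(p)+\mathcal O(M_\lambda h^2\|p\|),\qquad g_\lambda^h(q)=(1+\lambda h)g_\lambda(q)-h\|q\|+\mathcal O(M_\lambda h^2\|q\|),$$

uniformly for bounded $\lambda$. Part (a) follows by adding a small multiple of an $A_{11}$-norm to $f_\lambda$.

For (b), the sum of $g_\lambda$ over the coordinate vectors is at least $\int_0^\infty e^{-\lambda t}\Gamma(t)dt\ge1/(\lambda-\nu)$. Thus $M_\lambda\to\infty$ as $\lambda\downarrow\nu$. The seminorms $f_\lambda/M_\lambda$ and $g_\lambda/M_\lambda$ are uniformly Lipschitz. Along a subsequence they converge to seminorms $f$ and $g\not\equiv0$ that satisfy (8).

If $f(p)=0$, then (8) forces $f(pA_{11})=g(pA_{12})=0$. If $g(q)=0$, it forces $g(qA_{22})=f(qA_{21})=0$. Hence the annihilators $U_1$ of $\ker f$ and $U_2$ of $\ker g$ satisfy $A_{ij}U_j\subseteq U_i$. In particular, $A_{11}$ and $\Delta$ restrict to $U_1$ and $U_2$, so Assumption 1 is inherited. Finally, $f$ and $g$ induce norms on the duals of $U_1$ and $U_2$. ∎

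**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\lambda\ge0$ with $\lambda>\nu$. For lazy row-stochastic weights, $\max_i\|z^i_K\|\le CK^{\beta_0\lambda}$. If two such pairs of weight matrices differ by at most $\delta$ in the maximum row-sum norm, their iterates at time $K$ differ by at most $C\delta K^{1+2\beta_0\lambda}$ at each agent.*

*Proof.* By (7) and Lemma 1(a), for $k\ge k_0$,

$$\ell(\mu_k)+c\|\mu_{k+1}D_k\|_1\le(1+\lambda\beta_k)\ell(\mu_{k+1}).$$

The first $k_0$ steps cost only a constant factor. Iterating gives $\|\mu_k\|_1\le C(K/k)^{\beta_0\lambda}$ for $k\ge1$. Summing then gives $\sum_k\|\mu_{k+1}D_k\|_1\le CK^{\beta_0\lambda}$, and (6) proves the first claim. The difference of two trajectories is driven by inputs of size at most $C\delta K^{\beta_0\lambda}$, so (6) also proves the second. ∎

**Proof of Theorem 1.** Suppose first that $W=V$. As in [11], put $e=x+Hy$. For $\|r\|\le2$, the map $z\mapsto z-2D_k(Az-r)$ reads

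$$y'=y-2\beta_k(\Delta y+A_{21}e-r_2),\qquad e'=e-2\alpha_k(A_{11}e-r_1)+H(y'-y).$$

Consider the convex set on which $e$ has $A_{11}$-norm at most $R\ge1$ and $y$ has $\Delta$-norm at most $LR$. On this set the norms of $y'$ and $e'$ are at most

$$(1-c\beta_k)LR+C\beta_kR\qquad\text{and}\qquad(1-c\alpha_k)R+C\alpha_k+C\beta_kLR .$$

Choose $L$, then $k_0$, then $R$ large. The set is then invariant under the map for $k\ge k_0$, and it contains all iterates at time $k_0$. Each new iterate is a convex combination of old iterates and one image under the map, so all iterates stay bounded. The case $N=1$ shows that $\bar z_k$ is bounded for arbitrary $W,V$.

Now let $W,V$ be arbitrary. Let $a_k$ be the largest $A_{11}$-norm of $x^i_k-\bar x_k$, and let $e_k=\max_i\|y^i_k-\bar y_k\|$. For large $k$, laziness gives

$$a_{k+1}\le(1-c\alpha_k)a_k+C\alpha_k(e_k+1).$$

Also $\|V^t-\Pi\|_\infty\le\min\{2,\sqrt N\sigma_V^t\}$, so by submultiplicativity $\|V^t-\Pi\|_\infty\le8\cdot4^{-t/T}$.

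Let $k\ge LT$, where $L$ is a large constant, and put $S=1+\max_{k/4\le t<k}(a_t+e_t)$. Unrolling the slow recursion from time $\lceil k/4\rceil$ gives

$$e_t\le C(T/k)S\qquad(k/2\le t\le k).\tag{9}$$

Unrolling the bound on $a$ from time $\lceil k/2\rceil$, and using $\exp(-ck^{1/3})\le C/k$, then gives

$$a_k+e_k\le C+C(T/k)S .$$

Choose $L$ so that $C/L\le4^{-\omega}/2$. Induction, started from Lemma 2 on $[LT/4,LT]$, yields

$$1+a_k+e_k\le C'\big(1+T^{\beta_0\lambda}(T/k)^\omega\big).$$

Substituting into (9) proves (5) for $k\ge LT$, and Lemma 2 covers $T\le k\le LT$. Bound (4) follows from Lemma 2 for $k\le T$, and from (5) and the boundedness of $\bar y_k$ for $k\ge T$. ∎

### 4.2 A network without cancellation

In this subsection and the next, $\rho=\beta_0\nu>0$. We take data in $U_1\times U_2$ and replace $A$ by its restriction, written in orthonormal coordinates. Thus (8) holds with $f,g$ norms.

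The *word network* has one agent for each finite word $w$ over $\{1,2\}$. Agent $w$ gives weight $1/2$ to itself in both graphs. It gives the other half to $w1$ in $W$ and to $w2$ in $V$. The name of an agent therefore records the order in which a signal from it uses the two graphs on its way to the empty word. This prevents different histories from cancelling. The network is directed and infinite, and we replace it by a finite undirected one at the end.

Take $o$ to be the empty word and $u=(0,q_*)$ with $\|q_*\|=1$. Put $\Phi_k=(K/k)^\rho$. Then

$$\mu_k(wa)=\mu_{k+1}(wa)\big(\tfrac12I-D_kA\big)+\tfrac12\mu_{k+1}(w)E_a,\qquad a\in\{1,2\},$$

and the last term is absent at the empty word. By (7), (8) and $\sum_k\alpha_k^2<\infty$,

$$\|\mathcal T_j\cdots\mathcal T_{k-1}\mu\|_1\le C(k/j)^\rho\|\mu\|_1\quad(1\le j\le k),\qquad\text{so}\qquad\|\mu_k\|_1\le C\Phi_k.\tag{10}$$

The next lemma shows that this bound is attained and that $\mu_k$ varies slowly.

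**Lemma 3.** *There is a constant $k_1$ such that, for $k_1\le j\le k\le\min\{2j,\sqrt K\}$,*

$$\|\mu_j\|_1\ge c\,\Phi_j,\qquad \|\mu_k-\mu_j\|_1\le C\Phi_j\Big(\frac{k-j}j+j^{-1/3}\Big).$$

*Proof.* A letter takes two steps on average, which suggests the following approximation. For real $t\ge k_0$ let $G_t=(I+2D_tA)^{-1}$, and define

$$m_t(\emptyset)=uG_t,\qquad m_t(wa)=m_{t+2}(w)E_aG_t,\qquad \tilde\mu_k(w)=\pi_{K-k}(|w|)\,m_k(w).$$

Here $|w|$ is the length of $w$ and $\pi_r(n)=2^{-r}\binom rn$. Write $\|\cdot\|_{(n)}$ for the sum of the norms over words of length $n$.

*Step 1: size of $m_t$.* Since $G_t=I-2D_tA+\mathcal O(\alpha_t^2)$, relation (8) gives, for a single row vector $\mu=(p,q)$,

$$\sum_{a}\ell(\mu E_aG_t)=\ell(\mu)+2\nu\beta_t\,g(q)+\mathcal O(\alpha_t^2\|\mu\|).\tag{11}$$

Fix $n,t$ and put $t_i=t+2(n-i)$ for $0\le i\le n$. Let $L_i=\sum_{|w|=i}\ell(m_{t_i}(w))$. Let $R_i$ be the corresponding sum of the $A_{11}$-norms of the first blocks. Then $L_0\asymp1$ and $R_0\le C\beta_{t_0}$. From (11) and $E_2G_t=E_2+\mathcal O(\beta_t)$,

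$$L_i\ge(1-C\alpha_{t_i}^2)L_{i-1},\qquad R_i\le(1-c\alpha_{t_i})R_{i-1}+C\beta_{t_i}L_{i-1}.$$

The ratio $\beta_{t_i}/\alpha_{t_i}$ increases with $i$, so induction gives $R_i\le C(\beta_{t_i}/\alpha_{t_i})L_i$. Inserting this into (11) yields

$$L_i=\big(1+2\nu\beta_{t_i}+\mathcal O(t_i^{-4/3})\big)L_{i-1}.$$

Consequently,

$$\|m_t\|_{(n)}\asymp\Big(\frac{t+2n}t\Big)^\rho,\qquad \|m_tD_t\|_{(n)}\le C\beta_t\Big(\frac{t+2n}t\Big)^\rho.\tag{12}$$

*Step 2: derivatives in $t$.* For $w=a_1\cdots a_n$ we have $m_t(w)=uG_{t_0}E_{a_1}G_{t_1}\cdots E_{a_n}G_{t_n}$. By (11), a stretch of factors from position $i$ to position $i'$, summed over its letters, amplifies any row vector by at most $C(t_i/t_{i'})^\rho$.

Now $G_t'=-2G_tD_t'AG_t$ and $\|\mu D_t'\|\le\|\mu D_t\|/t$. By (12), differentiating the factor $G_{t_i}$ contributes at most $C(\beta_{t_i}/t_i)(t_0/t)^\rho$ to $\|\partial_tm_t\|_{(n)}$. For the second derivative we split the product into at most three stretches and use $\sum_i\|G'_{t_i}\|\le C\alpha_t$ and $\sum_i\|G''_{t_i}\|\le C\alpha_t^2$. For $n,t\le K$ we obtain

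$$\|m_t\|_{(n)}\le C\Phi_t,\qquad\|\partial_tm_t\|_{(n)}\le C\Phi_t/t,\qquad\|\partial_t^2m_t\|_{(n)}\le C\alpha_t^2\Phi_t.\tag{13}$$

*Step 3: the residual.* For $k_0<k<K$, put $\pi=\pi_{K-k-1}$ and

$$B^+=m_{k+1}(I-2D_kA)-m_k,\qquad B^-=m_{k-1}(I+2D_{k-1}A)-m_k .$$

Use Pascal's rule and the identity $m_{k+1}(w)E_a=m_{k-1}(wa)G_{k-1}^{-1}$. On words of length $n$ they give

$$\mathcal T_k\tilde\mu_{k+1}-\tilde\mu_k=\tfrac12\pi(n)(B^++B^-)+\tfrac12\big(\pi(n-1)-\pi(n)\big)B^- .$$

By (13), $\|B^-\|_{(n)}\le C\alpha_k\Phi_k$. Also,

$$B^++B^-=(m_{k+1}-2m_k+m_{k-1})+2(m_{k-1}D_{k-1}-m_{k+1}D_k)A,$$

so $\|B^++B^-\|_{(n)}\le C\alpha_k^2\Phi_k$. Unimodality gives $\sum_n|\pi(n-1)-\pi(n)|\le C(K-k)^{-1/2}$, and $\|\mu_K-\tilde\mu_K\|_1\le C\alpha_K$. Propagating these errors with (10), we get for $k_0<j\le\sqrt K$

$$\|\mu_j-\tilde\mu_j\|_1\le C\Phi_j\sum_{k=j}^{K-1}\Big(\alpha_k^2+\frac{\alpha_k}{\sqrt{K-k}}\Big)\le C\Phi_j\big(j^{-1/3}+K^{-1/6}\big)\le C\Phi_jj^{-1/3}.\tag{14}$$

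At least half of the mass of $\pi_{K-j}$ lies on $j+2n\ge K$, so $\|\tilde\mu_j\|_1\ge c\Phi_j$ by (12). For $k\le\sqrt K$, (13) and the bound on the differences of $\pi$ give $\|\tilde\mu_{k+1}-\tilde\mu_k\|_1\le C\Phi_k/k$. Both claims now follow from (14). ∎

### 4.3 Exciting the growth with constant data

An input applied at one chosen time could exploit Lemma 3 directly. The vectors $b^i$ act at all times, however, and their contributions to (6) might cancel. We therefore use the fast variable to turn constant data into a pulse. The pulse enters through $A_{21}$, so we first check that this channel sees the growth.

**Lemma 4.** *There are constants $\eta>0$ and $\Lambda\in\mathbb N$ with the following property. For every integer $J_0\ge k_1$ and every $K\ge(2\Lambda J_0)^2$, some integer $J\in(J_0,\Lambda J_0]$ satisfies $\|q_JA_{21}\|_1\ge\eta\,\Phi_J$.*

*Proof.* Define $\mathcal T_k^\circ$ like $\mathcal T_k$, with $A$ replaced by $\begin{bmatrix}A_{11}&A_{12}\\0&\Delta\end{bmatrix}$. Apply (7) to it, with $g$ a $\Delta$-norm and $f$ a large multiple of an $A_{11}$-norm. This shows that $\mathcal T_k^\circ$ is nonexpansive in the resulting norm for $k\ge k_1$, after enlarging $k_1$. Since $\mathcal T_k\mu=\mathcal T_k^\circ\mu-\beta_k\,qA_{21}[\,I\ \ H\,]$, Lemma 3 and (10) give

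$$c\,\Phi_{J_0}\le\|\mu_{J_0}\|_1\le C\Phi_{\Lambda J_0}+C\sum_{k=J_0}^{\Lambda J_0-1}\beta_k\|q_{k+1}A_{21}\|_1 .$$

If no such $J$ existed, the right side would be at most $C(\Lambda^{-\rho}+\eta)\Phi_{J_0}$. This is impossible for large $\Lambda$ and small $\eta$. ∎

The shape of the pulse is modeled on Widder's inversion kernel for the Stieltjes transform [14]. For an integer $B>3\rho/2$ and distinct $\theta_1,\dots,\theta_{2B}>0$, let

$$\varphi(s)=\frac{s^B}{\prod_{i=1}^{2B}(1+\theta_is)}=\sum_{i=1}^{2B}\frac{\gamma_i}{1+\theta_is}.$$

Expanding at $s=0$ shows that $\sum_i\gamma_i\theta_i^n=0$ for $0\le n<B$.

**Lemma 5.** *Fix $\varphi$. For large $J$ and any vectors $r(v)$ of norm at most one, indexed by words, there are data with $b_2=0$ and $\|b_1(w)\|\le C_\varphi$ whose noise-free trajectory satisfies*

$$q_*y_K(\emptyset)=-\sum_{k<K}\beta_k\,\varphi(\alpha_J/\alpha_k)\sum_vq_{k+1}(v)A_{21}r(v)+o(1)\,\Phi_J .$$

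*Here $o(1)\to0$ as $J\to\infty$, uniformly in $K$ and $r$.*

*Proof.* Every word containing the letter $2$ has a unique form $v21^l$ with $l\ge0$. Put $Z_i=I-2\theta_i\alpha_JA_{11}$. For large $J$ its powers are uniformly bounded. Set

$$b_1(v21^l)=\sum_i\gamma_iA_{11}Z_i^l\,r(v),\qquad b_1(1^l)=0 .$$

For small $\theta\ge0$, define matrices $X_k(\theta),Y_k(\theta)$ by $X_0=0$, $Y_0=0$ and

$$
\begin{aligned}
X_{k+1}&=X_k-\theta X_kA_{11}-\alpha_k(A_{11}X_k+A_{12}Y_k-A_{11}),\\
Y_{k+1}&=\tfrac12Y_k-\beta_k(A_{21}X_k+A_{22}Y_k).
\end{aligned}\tag{15}
$$

Let $\tilde z_k(1^l)=0$ and

$$\tilde z_k(v21^l)=\sum_i\gamma_i\begin{bmatrix}X_k(\theta_i\alpha_J)\\Y_k(\theta_i\alpha_J)\end{bmatrix}Z_i^l\,r(v).$$

Substitution shows that $\tilde z$ solves (1) with the neighbor term $\frac12y_k(w2)$ deleted from each slow update. So $z-\tilde z$ is driven by the inputs $(0,\frac12\tilde y_k(v2))$, and (6) gives

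$$q_*y_K(\emptyset)=\tfrac12\sum_{k<K}\sum_vq_{k+1}(v)\,\mathbf Y_k\,r(v),\qquad \mathbf Y_k=\sum_i\gamma_iY_k(\theta_i\alpha_J).\tag{16}$$

We estimate $\mathbf Y_k$ in two ways. All bounds are uniform in small $\theta$, and we write $s_k=\alpha_J/\alpha_k$. In the operator norm induced by an $A_{11}$-norm, the map

$$X\mapsto X-\theta XA_{11}-\alpha_kA_{11}X=\tfrac12X(I-2\theta A_{11})+\tfrac12(I-2\alpha_kA_{11})X$$

contracts by $1-c\alpha_k$. Hence, for large $k$, the homogeneous part of (15) contracts the sum of the norms of $X$ and $Y$ by $1-c\alpha_k$.

Differentiate (15) $n$ times in $\theta$ and apply (2), by induction on $n$. This gives $\|\partial_\theta^nX_k\|\le C_n\alpha_k^{-n}$. The second line of (15) then gives $\|\partial_\theta^nY_k\|\le C_n\beta_k\alpha_k^{-n}$. By Taylor's formula and the vanishing moments of the $\gamma_i$,

$$\|\mathbf Y_k\|\le C_\varphi\beta_ks_k^B .$$

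Next let $\chi_k=\alpha_k/(\alpha_k+\theta)$. The matrix $X_k-\chi_kI$ evolves under the contraction above, with input $(\chi_k-\chi_{k+1})I-\alpha_kA_{12}Y_k=\mathcal O(1/k)$. By (2) it is $\mathcal O(k^{-1/3})$. The second line of (15) now gives $Y_k=-2\beta_k\chi_kA_{21}+\mathcal O(\beta_kk^{-1/3})$.

Combining the two estimates, and using $\varphi(s)\le s^B$, we obtain

$$\big\|\tfrac12\mathbf Y_k+\beta_k\varphi(s_k)A_{21}\big\|\le C_\varphi\beta_k\min\{s_k^B,(k+1)^{-1/3}\}.$$

Insert this into (16), use (10), and split the sum at $k=\epsilon J$. For any fixed $\epsilon\in(0,1)$ and large $J$, the error is at most

$$C_\varphi\Phi_J\big(\epsilon^{2B/3-\rho}+\epsilon^{-\rho}(\epsilon J)^{-1/3}\big).$$

Let $J\to\infty$ and then $\epsilon\to0$. ∎

**Proof of Theorem 2.** *Step 1: the word network.* Take $J$ from Lemma 4, and choose unit vectors $r(v)$ so that

$$\Psi(k)=-\Phi_J^{-1}\sum_vq_k(v)A_{21}r(v)$$

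satisfies $\Psi(J)\ge\eta$. By (10), $|\Psi(k)|\le C_0(J/k)^\rho$ for $1\le k\le K$. By Lemma 3, there is $\delta\in(0,1/2)$ such that $\Psi(k)\ge\eta/2$ for $|k-J|\le\delta J$, once $J_0$ is large. The constants $C_0,\delta,\eta$ do not depend on $\varphi$, $J_0$ or $K$. Lemma 5 and convergence of Riemann sums give

$$\frac{q_*y_K(\emptyset)}{\beta_0\Phi_J}\ge\frac\eta2\int_{|t-1|\le\delta}\varphi(t^{2/3})\frac{dt}t-C_0\int_{t>0,\ |t-1|>\delta}\varphi(t^{2/3})\frac{dt}{t^{1+\rho}}-o(1).$$

If all $\theta_i$ equal $1$, then $\varphi(s)=(s/(1+s)^2)^B$. The base has its unique maximum at $s=1$ and decays polynomially at $0$ and $\infty$. The difference of the two integral terms is therefore positive for large $B$. By dominated convergence it remains positive for distinct $\theta_i$ near $1$.

Fix such a $\varphi$, and then fix $J_0$ large. Since $J\le\Lambda J_0$, we have $\Phi_J\ge cK^\rho$. After dividing the data by $C_\varphi$, we obtain $\|y_K(\emptyset)\|\ge cK^\rho$ with $\|b(w)\|\le1$, for every large $K$.

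*Step 2: symmetric weights.* Let $M=\lceil K^{1+2\beta_0(\nu+1)}\rceil\ge4$. Take a rooted tree of depth $K$ in which each internal node has $M$ children of type $1$ and $M$ of type $2$. It has $L=(2M)^K$ leaves, and $\ln N\asymp K\ln K$. Each node receives the data of the word spelled by its path from the root.

In $W$, give weight $1/(2M+2)$ to each edge between a node and a child of type $1$, and weight $1/(4L)$ to each pair of distinct leaves. Put the remaining mass on the diagonal. Define $V$ in the same way with type $2$. Both matrices are symmetric, stochastic and lazy, and both graphs are connected.

Compare them with the weights in which each internal node gives $1/2$ to itself and $1/(2M)$ to each child of the relevant type, the rows of the leaves being unchanged. Under the comparison weights, a node at depth $n$ reproduces the word network up to time $K-n$. The two pairs of matrices differ by at most $1/(M+1)$ in row-sum norm. By Lemma 2 with $\lambda=\nu+1$, the root's iterate at time $K$ is within $C$ of $z_K(\emptyset)$. As $\|y^*\|\le C$, the root has error at least $cK^\rho$.

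*Step 3: the spectral gaps.* Let $h$ be a function on the nodes, shifted to have mean zero on the leaves. Split $h^T(I-W)h$ into its leaf and tree parts. The leaf part is $\mathcal E_{\rm leaf}=\frac14\sum_{\text{leaves}}h_i^2$. For an internal node $i$, summing over its children $j$ of type $1$,

$$h_i^2\le\frac2M\sum_j\big[(h_i-h_j)^2+h_j^2\big].$$

Hence $\sum_ih_i^2\le4\mathcal E_{\rm leaf}+5\mathcal E_{\rm tree}+\frac12\sum_ih_i^2$, and so

$$\sum_i(h_i-\bar h)^2\le\sum_ih_i^2\le10\,h^T(I-W)h .$$

A symmetric lazy matrix is positive semidefinite, so $\sigma_W\le9/10$. The same holds for $V$, and therefore $T\asymp K\ln K$.

Finally, the root mean square $e_k$ of $z^i_k-\bar z_k$ satisfies $e_{k+1}\le(0.9+C\alpha_k)e_k+C\alpha_k$, so it is bounded. Its slow part then satisfies $e^y_{k+1}\le0.9\,e^y_k+C\beta_k$, and (2) gives $e_k^y\le C/k$. ∎

### 4.4 A nearly linear loss in the number of agents

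**Proof of Theorem 3.** Fix an integer $R\ge2$ with $R^2\ge(4R^2)^{1-\varepsilon}$. Form groups of agents $\mathcal G_0,\dots,\mathcal G_{2n}$ with

$$|\mathcal G_{2j}|=N_j=(4R^2)^j,\qquad|\mathcal G_{2j+1}|=RN_j .$$

Then $N_n\le N\le2N_n$. Let $P$ average within each $\mathcal G_{2j}\cup\mathcal G_{2j+1}$, $j<n$, and within $\mathcal G_{2n}$. Let $Q$ average within $\mathcal G_0$ and within each $\mathcal G_{2j-1}\cup\mathcal G_{2j}$, $j\ge1$. Let $b_1$ be the indicator of $\mathcal G_{2n}$. In this proof, $\|\cdot\|$ denotes the root mean square over the agents.

A vector $y$ in the range of $Q$ is determined by its values $y_{(j)}$ on the groups $\mathcal G_{2j}$. With $a_j=\sqrt{N_j}\,y_{(j)}$, we have $N\|y\|^2\le2\sum_ja_j^2$ and

$$N\|Py\|^2=a_n^2+\frac1{1+R}\sum_{j<n}\Big(a_j+\frac{a_{j+1}}2\Big)^2\ge\frac{\sum_ja_j^2}{4(1+R)} .$$

Thus $QPQ\succeq\vartheta Q$ with $\vartheta=1/(8+8R)$. The vector $y^\circ$ in the range of $Q$ with $y^\circ_{(j)}=(-R)^{n-j}$ satisfies $Py^\circ=Pb_1$ and $\|y^\circ\|^2\le3$. Its square on $\mathcal G_0$ is $R^{2n}\ge(N/2)^{1-\varepsilon}$.

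First run (1) with $W=(I+P)/2$ and $V=(I+Q)/2$. Put

$$e=Q(y-y^\circ),\qquad r=P(x+e),\qquad\hat x=(I-P)x,\qquad\hat y=(I-Q)y,$$

so that $x=r-Pe+\hat x$. With primes denoting the next step, the recursion becomes

$$
\begin{aligned}
e'&=(I-\beta_kQPQ)e+\beta_kQ(r+\hat x),& r'&=(1-\alpha_k)r-\alpha_kP\hat y+\beta_kPQx,\\
\hat y'&=\tfrac12\hat y+\beta_k(I-Q)x,& \hat x'&=(\tfrac12-\alpha_k)\hat x-\alpha_k(I-P)(e+\hat y+y^\circ-b_1).
\end{aligned}
$$

Let $a=\|e\|$, $s=\|r\|+\|\hat y\|$ and $h=\|\hat x\|$. For large $k$,

$$a'\le(1-\vartheta\beta_k)a+\beta_k(s+h),\quad s'\le(1-\alpha_k)s+2\beta_k(a+s+h),\quad h'\le\tfrac12h+\alpha_k(a+s+3).$$

Put $\kappa=\min\{\vartheta\beta_0/2,1/3\}$. For $k\ge k_0$ and any $C_1\ge1$, these inequalities preserve the bounds

$$a\le C_1(k+1)^{-\kappa},\qquad s,h\le\tfrac\vartheta4C_1(k+1)^{-\kappa}.$$

The bounds hold at time $k_0$ for some $C_1$ independent of $n$. Hence at time $K=\lceil N^{1/\kappa}\rceil$, every $y^i_K$ is within $C/\sqrt N$ of the corresponding entry of $y^\circ$.

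To connect the graphs, replace $P$ and $Q$ by $(1-\delta)P+\delta\Pi$ and $(1-\delta)Q+\delta\Pi$, where $\delta=K^{-1-4\beta_0}$. Both spectral gaps are now at least $\delta/2\ge N^{-C}$. Here $\nu=1$, so Lemma 2 with $\lambda=2$ shows that each iterate at time $K$ moves by at most $C$. Since $y^*=\bar b_1\in[0,1]$, both claims follow for large $n$. ∎

## 5. Concluding Remarks

With lazy weights, two graphs can drive one agent's error up to $T^{\beta_0\nu+o(1)}$ whenever $\nu>0$, and no further. The peak is subpolynomial in $T$ when $\nu=0$. It is bounded when $\nu<0$ or when both variables use the same weights. Good spectral gaps alone do not protect individual agents, and GTD is always in the case $\nu>0$.

The expanders of Theorem 2 have exponentially many agents and growing degrees, and their data are chosen adversarially. We have not determined the exact exponent for bounded degrees, or for $N$ polynomial in $1/(1-\sigma_V)$.

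## References

1. M. Asllani, D. M. Busiello, T. Carletti, D. Fanelli, G. Planchon. Turing patterns in multiplex networks. *Phys. Rev. E* 90, 2014.
2. N. E. Barabanov. Lyapunov indicator of discrete inclusions I–III. *Automation and Remote Control* 49, 1988.
3. Z. Chen, Y. Zhou, R. Chen. Multi-agent off-policy TD learning: finite-time analysis with near-optimal sample complexity and communication complexity. arXiv:2103.13147.
4. K. N. Chueh, C. C. Conley, J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. *Indiana Univ. Math. J.* 26, 1977.
5. T. T. Doan, J. Romberg. Finite-time performance of distributed two-time-scale stochastic approximation. *L4DC*, 2020. arXiv:1912.10155.
6. J. C. Duchi, A. Agarwal, M. J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Automat. Control* 57, 2012.
7. A. Feintuch, B. Francis. Infinite chains of kinematic points. *Automatica* 48, 2012.
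8. S. U. Haque, S. Khodadadian, S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.
9. R.-Q. Jia. Subdivision schemes in $L_p$ spaces. *Adv. Comput. Math.* 3, 1995.
10. M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020.
11. V. R. Konda, J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* 14, 2004.
12. V. Yu. Protasov. The generalized joint spectral radius: a geometric approach. *Izv. Math.* 61, 1997.
13. R. S. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.
14. D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
15. S. Zeng, T. T. Doan, J. Romberg. Finite-time convergence rates of decentralized stochastic approximation with applications in multi-agent and multi-task learning. arXiv:2010.15088.
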